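\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{\bf Testing Conditional Independence without Sparsity: What Can Be Detected in High-dimensional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
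Residual-based tests of conditional independence rely on consistent regression, which in high dimensions is usually secured by sparsity. We determine what can be tested in a linear factor model whose loadings are dense and cannot be estimated. The $K$ factors have a known law satisfying a Poincar\'e-type condition, the error law is unknown, and the sample size is $n$. If $K=o(n^2)$, every fixed alternative can be detected. If $K/n^2\to\infty$ and $\log K=o(n)$, an alternative can be detected if and only if its dependence cannot be removed by adding Gaussian noise. A modified distance covariance measures this part of the dependence, and its minimax separation rate is $\sqrt{(\log K)/n}$ when $K\ge n^{2+\nu}$ for a fixed $\nu>0$. The test uses a projection whose error need not be small but is approximately Gaussian. Extensions to dependency graphs, dense additive models and unknown factor laws are given.
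\end{abstract}

\section{Introduction}

Two quantities often move together only because both respond to the same background variables. Deciding whether anything else connects them is a test of conditional independence, and repeating the test over many pairs produces a dependency graph. For random vectors $x\in\R^p$, $y\in\R^q$ and $f\in\R^K$, the hypothesis is
\begin{equation}\label{H0}
H_0:\ x\ind y\mid f .
\end{equation}
Without further restrictions, no test of \eqref{H0} for continuous variables has nontrivial power (Shah and Peters, 2020).

Fan, Feng and Xia (2020) studied the problem in the factor model
\begin{equation}\label{model}
x=B_xf+\eps_x,\qquad y=B_yf+\eps_y,\qquad (\eps_x,\eps_y)\ind f,
\end{equation}
where $n$ independent copies of $(x,y,f)$ are observed, $p$ and $q$ are fixed, and $K$ is large. Here \eqref{H0} means $\eps_x\ind\eps_y$. Their projected distance covariance (P-DCov) test estimates the loadings and then applies the distance covariance of Sz\'ekely, Rizzo and Bakirov (2007) to the residuals. Its theory requires prediction errors of order $o(n^{-1/3})$, which they obtain from sparse loadings.

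Other methods relax this requirement. The test of Shah and Peters (2020) needs only a small product of the two regression errors. Zhu and Bradic (2018) and Xiong et al.\ (2026) allow one regression to be dense when there is sparsity elsewhere, and Lin et al.\ (2026) treat dense Gaussian models whose relevant directions can be learned. Conditional randomization (Cand\`es et al., 2018) uses the law of $x$ given $f$, and hence $B_x$. When both loading matrices are dense and $K\gg n$, neither is estimable. Residual variances and covariances can still be estimated if the covariance of $f$ is known and $K=o(n^2)$ (Dicker, 2014; Verzelen and Gassiat, 2018), but they reveal only correlation.

We ask exactly which alternatives can be detected in \eqref{model} when the loadings are merely bounded. Say that the law of $\eps=(\eps_x,\eps_y)$ is \emph{of Gaussian type} if adding a suitable independent Gaussian vector to $\eps$ makes its two blocks independent. For every known factor law in a broad class, the answer is as follows.
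\begin{center}
\begin{tabular}{ll}
\hline
Number of factors & Detectable alternatives\\
\hline
$K=o(n^2)$ & all\\
$K/n^2\to\infty$ and $\log K=o(n)$ & exactly those not of Gaussian type\\
\hline
\end{tabular}
\end{center}
Given the laws of $\eps_x$ and $\eps_y$, the exceptional alternatives form a family with at most $pq$ parameters. All other dependence can be detected with exponentially many dense factors. This includes every dependence between bounded errors.

The test has two new ingredients. First, we make the projection error Gaussian instead of making it small. This is easy to picture for independent factors. Loadings larger than $\sqrt{(\log K)/n}$ can be estimated, and by Lindeberg's theorem the rest add up to a nearly Gaussian vector. For dependent factors the coordinates have no special role. We construct a matrix norm that replaces the largest coordinate in Lindeberg's condition, and in which arbitrary loadings can be estimated at the same rate.

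Second, we add artificial Gaussian noise that raises the covariance of the residuals to a fixed multiple of the identity. The resulting law does not depend on the size or correlation of the Gaussian projection error. Ordinary distance covariance can then be applied.

Two connections help to place these ideas. The first is the use of non-Gaussianity for identification, which goes back at least to Reiers{\o}l (1950). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use non-Gaussian errors to reduce the bias of a treatment effect estimator to a high power of the regression error. Their bounds need that error to vanish, whereas here it stays of constant order.

The second is the theory of Gaussian marginals (Diaconis and Freedman, 1984; Klartag, 2007; Bobkov, Chistyakov and G\"otze, 2020), which shows that $h^\top f$ is nearly Gaussian for most directions $h$. The loadings may point in an exceptional direction, so we must use the data to move away from all such directions.

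Our main contributions are the characterization in the table, the sharp separation rate for dependence that is not of Gaussian type, and a test that keeps the critical value of P-DCov without any sparsity. Section \ref{methods} describes the procedure and Section \ref{theory} states the results. Section \ref{examples} gives examples, and Section \ref{discussion} discusses limitations. The proofs are in the appendix.

\section{Methods}\label{methods}

\subsection{Distance covariance and a Gaussian-invariant version}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Put $r=p+q$ and stack \eqref{model} as $z=Bf+\eps$, where $B$ has rows $b_1^\top,\dots,b_r^\top$. The error $\eps$ has law $P$, covariance $\Sigma$ and cross-covariance $\Sigma_{xy}=\E\eps_x\eps_y^\top$. The characteristic function of a random vector $w=(w_x,w_y)$ in $\R^r$ is $\varphi_w(t)$, with $t=(t_x,t_y)$. The constants $\rho$ and $L$ come from Conditions \ref{c1} and \ref{c2} below.

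\begin{definition}[Distance covariance]
With $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$, define $\V(w)\ge0$ by
\[
\V^2(w)=\int\frac{|\varphi_w(t_x,t_y)-\varphi_w(t_x,0)\varphi_w(0,t_y)|^2}{c_pc_q\|t_x\|^{1+p}\|t_y\|^{1+q}}\,dt .
\]
For a sample $w_1,\dots,w_m$, let $\V_m$ be the same functional of the empirical law, and let $S_2=m^{-4}\sum_{i,j}\|w_{i,x}-w_{j,x}\|\sum_{i,j}\|w_{i,y}-w_{j,y}\|$.
\end{definition}

\begin{lemma}[Corollary 2 and Theorem 6 of Sz\'ekely et al., 2007]\label{srb}
If $w_x$ and $w_y$ are independent, integrable and nonconstant, then $m\V_m^2/S_2$ converges in law to $Q=\sum_j\pi_jZ_j^2$. Here the $Z_j$ are independent standard normal, $\pi_j\ge0$ and $\sum_j\pi_j=1$. For $0<\alpha\le0.215$, we have $\mathbb P[Q\ge\{\Phi^{-1}(1-\alpha/2)\}^2]\le\alpha$.
\end{lemma}

\begin{definition}[Gaussian-invariant distance covariance]
Fix $\lambda=9rL^2$. Let $\eps^\#$ be the sum of $\eps$ and an independent $\N(0,\lambda I-\Sigma)$ vector, and put $\U(P)=\V(\eps^\#)$.
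\end{definition}

Adding independent centered Gaussian noise to $\eps$ leaves the law of $\eps^\#$ unchanged, provided the covariance stays below $\lambda I$. The next lemma identifies the zeros of $\U$, which include all null laws.

\begin{lemma}\label{type}
The following are equivalent: (i) $\U(P)=0$; (ii) $P$ is of Gaussian type; (iii) for all $t$,
\begin{equation}\label{gtype}
\varphi_\eps(t_x,t_y)=\varphi_\eps(t_x,0)\,\varphi_\eps(0,t_y)\exp(-t_x^\top\Sigma_{xy}t_y).
\end{equation}
\end{lemma}

\subsection{Conditional independence test via Gaussianizing projection}\label{test}

We assume throughout that $K\ge n\ge9$. A smaller $K$ is covered by appending independent standard normal factors. Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$, and put
\[
\delta_n=\sqrt{(\log K)/n_1}.
\]
The procedure uses the matrix-valued linear map $\A(h)=\sum_{j=1}^Kh_jA_j$ given by Proposition \ref{map} below, with $\delta=\min(42\rho\delta_n,1/8)$. For independent factors it is simply $\A(h)=\diag(h)$.

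\medskip
\noindent{\bf Step 1:} Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ act on symmetric matrices through their eigenvalues, and let $\theta=7\delta_n/(6\rho L)$. On the first part of the sample compute, for $k=1,\dots,r$,
\[
\widehat T_k=\frac1{n_1\theta}\sum_{i=1}^{n_1}\psi\{\theta z_{ik}\A(f_i)\},\qquad
\hat b_k\in\arg\min_{\|b\|\le L}\|\widehat T_k-\A(b)\| .
\]
Let $\widehat B$ have rows $\hat b_k^\top$.

\noindent{\bf Step 2:} Form the residuals $\hat\eps_i=z_i-\widehat Bf_i$. Let $\widehat\Sigma$ be the average of $\hat\eps_i\hat\eps_i^\top$ over the second part.

\noindent{\bf Step 3:} For $m\le n_1$ observations of the third part, set $w_i=\hat\eps_i+\zeta_i$. The $\zeta_i$ are independent centered Gaussian vectors whose covariance is the positive part of $\lambda I-\widehat\Sigma$.

\noindent{\bf Step 4:} From these $w_i$, compute $\widehat\U=\V_m$ and $T=m\V_m^2/S_2$.

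\noindent{\bf Step 5:} Reject $H_0$ at level $\alpha$ if $T>\{\Phi^{-1}(1-\alpha/2)\}^2$.

\medskip
The matrix $\widehat T_k$ is the robust mean estimator of Minsker (2018), and its target is $\A(b_k)$. The minimization is a convex program. When $\A(h)=\diag(h)$, it is solved by soft-thresholding the diagonal of $\widehat T_k$ at the smallest level that makes its Euclidean norm at most $L$.

\subsection{Building graphs with external factors}\label{graph}

Suppose that $d\le K$ scalar responses share the factors $f$, and that two of them are joined by an edge when they are dependent given $f$. Run Step 1 once for each response. Divide each of the other two parts into $M=\lceil24\log K\rceil$ groups of size $\lfloor n_1/M\rfloor$. For each pair $(j,k)$, Steps 2--4 then give $M$ estimates of the measure $\U_{jk}$ of that pair. We draw an edge when their median $\widehat\U_{jk}$ exceeds a multiple of $\delta_n$.

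\subsection{Extension to additive models}

Fan et al.\ (2020) also proposed the model
\begin{equation}\label{additive}
z=\sum_{j=1}^Kg_j(f_j)+\eps,\qquad \E g_j(f_j)=0,
\end{equation}
where $f_j$ denotes the $j$th factor, and left its theory open in the sparse case. We expand each factor in a small basis, whiten the resulting features and apply Steps 1--4 to them. All $K$ functions may be nonzero.

\section{Theoretical Results}\label{theory}

Let $g\sim\N(0,I_K)$ be independent of everything else, and put $\xi=(f+g)/\sqrt2$.

\begin{condition}\label{c1}
$\E f=0$, $\E ff^\top=I_K$, and $\Var\phi(\xi)\le\rho^2\E\|\nabla\phi(\xi)\|^2$ for every locally Lipschitz $\phi$.
\end{condition}

\begin{condition}\label{c2}
$\E\eps=0$, $\E\|\eps_x\|^4\le1$, $\E\|\eps_y\|^4\le1$ and $\|B\|\le L$, where $L\ge2$.
\end{condition}

The numbers $p,q,\rho,L$ are fixed and known, and $C$ denotes constants that depend only on them. Necessarily $\rho\ge1$. The dimension $K$ and the law $\mu$ of $f$ may vary with $n$. Until Theorem \ref{unknown}, we take $\mu$ to be known.

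\begin{remark}
The normalizations amount to whitening $f$ and choosing the units of $z$. Condition \ref{c1} holds if $f$ itself satisfies a Poincar\'e inequality, as Lipschitz images of standard Gaussian vectors do. By the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026), it holds with an absolute constant for every isotropic log-concave law. Our proofs do not use that result.

Discrete factors are allowed as well. A bounded variable plus an independent standard normal one satisfies a Poincar\'e inequality whose constant depends only on the bound (Bardet et al., 2018). Since the inequality tensorizes, independent uniformly bounded factors qualify.
\end{remark}

For a function $\phi$ on $\R^r$, let $[\phi](t)$ be the largest modulus at $t$ of $\phi$ and its first and second partial derivatives. For an $r\times K$ matrix $H$, the function
\[
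R_H(t)=\E\exp(it^\top H\xi)-\exp(-\|H^\top t\|^2/2)
\]
measures how far $H\xi$ is from Gaussian. The following tool supplies the map used in Step 1.

\begin{proposition}\label{map}
Assume Condition \ref{c1} and let $1/K\le\delta\le1/8$. There are symmetric matrices $A_1,\dots,A_K$ of order at most $K^{22}$, depending only on $(\mu,\rho,\delta)$, such that $\sum_jA_j^2\preceq I$ and the following holds. If $\|H\|\le1$ and $\|\A(H^\top t)\|\le\delta\|t\|$ for all $t$, then
\[
[R_H](t)\le C\delta(1+\|t\|)^7\quad\text{for all }t.
\]
If the coordinates of $f$ are independent, one may take $\A(h)=\diag(h)$.
\end{proposition}

\begin{theorem}\label{gauss}
Under Conditions \ref{c1} and \ref{c2}, with probability at least $1-rK^{-2}$,
\[
[R_{B-\widehat B}](t)\le C\delta_n(1+\|t\|)^7\quad\text{for all }t.
\]
\end{theorem}

Thus the projection error at a new observation is asymptotically Gaussian whenever $\log K=o(n)$, whatever the loadings. This is enough to estimate $\U(P)$.

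\begin{theorem}\label{risk}
Under Conditions \ref{c1} and \ref{c2}, $\E|\widehat\U-\U(P)|\le C(\delta_n+m^{-1/2})$.
\end{theorem}

The \emph{size} of a test is the supremum of its rejection probability over all $(B,P)$ that satisfy Condition \ref{c2} and $H_0$.

\begin{theorem}\label{level}
Assume Conditions \ref{c1} and \ref{c2}, and let $m\to\infty$ with $m\log K=o(n)$. For $0<\alpha\le0.215$, the size of the test in Step 5 is at most $\alpha+o(1)$. Its power tends to one along every sequence $(B_n,P_n)$ with $\sqrt m\,\U(P_n)\to\infty$.
\end{theorem}

We next show that, for large $K$, the fixed alternatives missed by this test are missed by every test. Let $P$ be a fixed law with dependent blocks that satisfies Condition \ref{c2}. A sequence of tests \emph{detects} $P$ if its size tends to zero and its power at $(B,P)$ tends to one uniformly over $\|B\|\le L$. We call $P$ \emph{undetectable} if, for every sequence of tests, the infimum of this power is at most the size plus $o(1)$.

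\begin{theorem}\label{main}
Consider any sequence of factor laws satisfying Condition \ref{c1}, with $\log K=o(n)$.
\begin{enumerate}
\item[(i)] One sequence of tests detects every $P$ that is not of Gaussian type.
\item[(ii)] If $K=o(n^2)$, one sequence of tests detects every $P$.
\item[(iii)] If $K/n^2\to\infty$, every $P$ of Gaussian type is undetectable.
\end{enumerate}
\end{theorem}

Theorem \ref{main} is the characterization announced in the introduction. The threshold $n^2$ is the familiar one for residual variances. The theorem shows that crossing it costs only the alternatives \eqref{gtype}. The next result shows that neither the rate $\delta_n$ nor the range $\log K=o(n)$ can be improved.

\begin{theorem}\label{lower}
Let the factors be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Let $K\ge n^{2+\nu}$ for a fixed $\nu>0$. There are a constant $c>0$ and laws $P_n$ satisfying Condition \ref{c2}, with
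\[
\U(P_n)\ge c\min(1,\delta_n),
\]
such that the power of any test at $(0,P_n)$ is at most its size plus $o(1)$. If $\liminf(\log K)/n>0$, the laws $P_n$ can be chosen not to depend on $n$.
\end{theorem}

On the other hand, take $m=n_1$ and reject when $\widehat\U>C\delta_n/\alpha$. By Theorem \ref{risk} and Markov's inequality, both error probabilities are at most $\alpha$ against alternatives with $\U(P)\ge2C\delta_n/\alpha$. Hence, for $K\ge n^{2+\nu}$, $\log K=o(n)$ and $\rho$ above an absolute constant, the minimax separation rate in $\U$ under Conditions \ref{c1} and \ref{c2} is $\sqrt{(\log K)/n}$.

\begin{corollary}\label{graphcor}
In Section \ref{graph}, assume Condition \ref{c1}, Condition \ref{c2} for each pair, and $n_1\ge M$. With probability at least $1-2/K$, we have $\max_{j<k}|\widehat\U_{jk}-\U_{jk}|\le C\delta_n$. On this event, thresholding at $C\delta_n$ gives no false edge and finds every edge with $\U_{jk}>2C\delta_n$.
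\end{corollary}

\begin{corollary}\label{addcor}
In model \eqref{additive}, let $f$ be centered Gaussian with unit variances and a known covariance whose eigenvalues lie in $[1/L,L]$. Suppose that $\sum_j\operatorname{Lip}(g_j)^2\le L$, that $\eps$ is as in Condition \ref{c2}, and that $\log K=o(n)$. Then $\U(P)$ has a uniformly consistent estimator. Consequently, one sequence of tests detects every $P$ that is not of Gaussian type, with size and power taken uniformly over such $g_j$.
\end{corollary}

Finally, we examine how much must be known about the factors.

\begin{theorem}\label{unknown}
Suppose that $\mu$ satisfies Condition \ref{c1} but is unknown.
\begin{enumerate}
\item[(i)] If the factors are independent, Theorems \ref{gauss}--\ref{main} remain true.
\item[(ii)] If $N$ further independent copies of $f$ are observed and $N/K\to\infty$, Theorem \ref{main} remains true.
\item[(iii)] Suppose there are no further observations, $K/n^2\to\infty$, and the size is taken over all $\mu$ satisfying Condition \ref{c1} with a sufficiently large fixed $\rho$. Then some $P$ that is not of Gaussian type is undetectable, even when $f\sim\N(0,I_K)$ under the alternative.
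\end{enumerate}
\end{theorem}

\section{Examples}\label{examples}

In these examples the errors are centered and scaled to satisfy Condition \ref{c2}.

\begin{example}[Bounded errors]
No bounded law with dependent blocks is of Gaussian type. Otherwise $\Sigma_{xy}\ne0$ in \eqref{gtype}. Analytic continuation and Jensen's inequality would then give $\E e^{t^\top\eps}\ge\exp(t_x^\top\Sigma_{xy}t_y)$ for all real $t$, which is impossible for bounded $\eps$. The test is therefore consistent against all bounded alternatives.
\end{example}

\begin{example}[Heavy-tailed errors]
By \eqref{gtype}, a law of Gaussian type has no mixed cumulants of order three or more, and its blocks are independent if they are uncorrelated. Two log-normal variables with $\N(0,1)$ logarithms of correlation $a\neq0$ have a third mixed cumulant proportional to $(e^a-1)\{e(e^a+1)-2\}\ne0$. Two coordinates of a spherical $t_5$ vector are uncorrelated but dependent. Both laws appear in the simulations of Fan et al.\ (2020), and both are detectable without sparsity.
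\end{example}

\begin{example}[Gaussian shocks]
Let $\eps$ be the sum of a vector with independent blocks and an independent Gaussian vector with correlated blocks. Its law is of Gaussian type. It is detectable if $K=o(n^2)$ and undetectable if $K/n^2\to\infty$.
\end{example}

\begin{example}[Whitening alone is not enough]
Let $f$ be uniform on $\{\pm\sqrt Ke_j\}$, where the $e_j$ are the coordinate vectors, and let $P$ be symmetric. Take zero errors, and draw the columns of $\sqrt KB$ independently from $P$. If $K/n^2\to\infty$, then with probability tending to one $\|B\|\le L$ and no column is used twice. The data then look exactly like a sample from $(0,P)$. So some assumption beyond the first two moments of $f$ is needed.
\end{example}

\section{Discussion}\label{discussion}

Given enough information about the factor law, sparsity in model \eqref{model} is needed only to detect dependence of Gaussian type, and only when $K$ is at least of order $n^2$.

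The results have limits. For dependent factors, part of $\A$ comes from a packing argument, and we do not know how to compute it efficiently. We have not determined the exact separation rate for $K\le n^2$ or for the additive model. The dimensions $p$ and $q$ are fixed, and we use four moments of the errors where Fan et al.\ (2020) use two. Our graphs condition on external factors. Conditioning on the remaining nodes would require information about their joint law, and Theorem \ref{unknown}(iii) shows that Condition \ref{c1} alone does not supply it.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{type}]
If $\U(P)=0$, the blocks of $\eps^\#$ are independent, which gives (ii). Under (ii), the added Gaussian vector must have cross-covariance $-\Sigma_{xy}$. Factorizing the characteristic function of the sum and cancelling the Gaussian terms gives (iii). Under (iii), $\varphi_{\eps^\#}(t)=\varphi_\eps(t)\exp\{t^\top(\Sigma-\lambda I)t/2\}$ factorizes, which gives (i).
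\end{proof}

We record some consequences of Condition \ref{c1}. It implies that $\xi$ has exponential moments. For symmetric $Q$ it gives $\Var(\xi^\top Q\xi)\le4\rho^2\|Q\|_F^2$. Since $f=\sqrt2\,\E(\xi\mid f)$ and $\|f\|^2+K=2\E(\|\xi\|^2\mid f)$, Jensen's inequality yields, for every matrix $Q$ with $K$ columns,
\begin{equation}\label{moments}
\E\|Qf\|^4\le20\rho^2\|Q\|_F^4,\qquad \Var\|f\|^2\le16\rho^2K .
\end{equation}

Let $\chi(h)=\E e^{ih^\top\xi}$. Let $\kappa_j$ be the $j$th cumulant tensor of $\xi$, and put $\bar\kappa_{j+1}=\kappa_{j+1}/(j!\rho^j)$. In a tensor argument, $h^j$ means $h$ repeated $j$ times. The next lemma adapts the Stein kernels of Courtade, Fathi and Pananjady (2019) and Fathi (2021). Cumulant bounds of this form also appear in Bizeul et al.\ (2026).

\begin{lemma}\label{stein}
We have $\|\bar\kappa_{j+1}(a,\cdot)\|_F\le\|a\|$ for all $j\ge1$ and $a\in\R^K$. For each $J\ge2$ there is a random tensor $W(a)$ of order $J$, linear in $a$, such that $\E\|W(a)\|_F^2\le\|a\|^2$ and, for all $h$,
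\begin{align}
\E(a^\top\xi\,e^{ih^\top\xi})={}&\chi(h)\Big\{ia^\top h+\sum_{j=2}^J(i\rho)^j\bar\kappa_{j+1}(a,h^j)\Big\}\nonumber\\
&+(i\rho)^J\E\{\langle W(a),h^{\otimes J}\rangle e^{ih^\top\xi}\}.\label{expansion}
\end{align}
\end{lemma}

\begin{proof}
Let $u$ be a centered, square-integrable function of $\xi$. Let $\phi$ range over smooth functions with polynomially bounded derivatives. By Condition \ref{c1}, the functional $\nabla\phi\mapsto\E\{u\phi(\xi)\}$ has norm at most $\rho\|u\|_{L^2}$. The Riesz theorem gives a vector field $\mathcal Su$, linear in $u$, with
\[
\E\{u\phi(\xi)\}=\E\langle\mathcal Su,\nabla\phi(\xi)\rangle,\qquad\E\|\mathcal Su\|^2\le\rho^2\E u^2 .
\]
Start from $U_0=a^\top\xi$. Applying $\mathcal S$ entrywise, define $T_j=\E\,\mathcal SU_{j-1}$ and $U_j=\mathcal SU_{j-1}-T_j$. Then $\|T_j\|_F^2+\E\|U_j\|_F^2\le\rho^{2j}\|a\|^2$, and linear test functions show that $T_1=a$. By induction,
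\[
\E\{a^\top\xi\,\phi(\xi)\}=\sum_{j=1}^J\langle T_j,\E\nabla^j\phi(\xi)\rangle+\E\langle U_J,\nabla^J\phi(\xi)\rangle .
\]
Take $\phi(\xi)=e^{ih^\top\xi}$ and, for small $h$, divide by $\chi(h)$. The left side becomes $\sum_{j\ge1}i^j\kappa_{j+1}(a,h^j)/j!$. The last term is $o(\|h\|^J)$ because $U_J$ is centered. Hence $\kappa_{j+1}(a,\cdot)/j!$ is the symmetrization of $T_j$. Symmetrization does not increase the Frobenius norm, so both claims follow with $W(a)=\rho^{-J}U_J$.
\end{proof}

The terms of \eqref{expansion} with $j\ge4$ can be controlled by polynomially many linear measurements of $h$. The count uses tensor powers, as in Welch (1974).

\begin{lemma}\label{list}
Let $1/K\le\delta\le1/8$ and $\eta=\delta^{1/3}$. Let $J$ be the least integer with $\eta^J\le1/(2K^2)$. There is a list $\mathcal D$ of at most $2K^{21}$ vectors in the unit ball such that, whenever $\|a\|,\|h\|\le1$ and $|v^\top h|\le\delta$ for all $v\in\mathcal D$,
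\begin{equation}\label{high}
|\bar\kappa_{j+1}(a,h^j)|\le\eta^{j-1}\quad(4\le j\le J),\qquad\E\langle W(a),h^{\otimes J}\rangle^2\le\eta^{2J}.
\end{equation}
\end{lemma}

\begin{proof}
We have $J\ge7$ and $2^J\le\eta^{-J}\le2K^2/\eta\le K^3$.

Let $\Theta$ be a tensor of even order $\omega\in[J,3J]$ with $\|\Theta\|_F\le K$. Call a point $h$ of the unit ball \emph{bad} if $\Theta(h^\omega)\ge\eta^\omega$. Suppose that $h_1,\dots,h_N$ are bad, not necessarily distinct, and that $|h_k^\top h_l|\le\eta^3$ for $k\ne l$. Then
\[
N^2\eta^{2\omega}\le K^2\Big\|\sum_kh_k^{\otimes\omega}\Big\|_F^2\le K^2(N+N^2\eta^{3\omega})\le K^2N+\tfrac12N^2\eta^{2\omega}.
\]
So $N\le2K^2\eta^{-6J}\le2K^{20}$. Put a longest such sequence into $\mathcal D$. A point whose inner products with all its members are at most $\delta$ in modulus cannot be bad, since it would extend the sequence. We apply this to $J-2\le K$ tensors.

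For $3\le\ell\le J-1$ and a multi-index $\iota\in\{1,\dots,K\}^\ell$, define the symmetric matrix $M_\iota=\bar\kappa_{\ell+2}(e_{\iota_1},\dots,e_{\iota_\ell},\cdot,\cdot)$. Lemma \ref{stein} says that $\sum_\iota M_\iota^2\preceq I$. Since $\pm2M\otimes M\preceq M^2\otimes I+I\otimes M^2$ for symmetric $M$, it follows that $\|\sum_\iota M_\iota\otimes M_\iota\|\le1$.

Choose an even $u$ with $J\le u\ell\le3J$. Let $\Theta$ be the tensor of order $u\ell$ with entries $\Tr(M_{\iota^{(1)}}\cdots M_{\iota^{(u)}})$. Then
\[
\|\Theta\|_F^2=\Tr\Big\{\Big(\sum_\iota M_\iota\otimes M_\iota\Big)^u\Big\}\le K^2,\qquad
\Theta(h^{u\ell})=\Tr\{\bar\kappa_{\ell+2}(h^\ell,\cdot,\cdot)^u\}.
\]
If $h$ is not bad, then $\|\bar\kappa_{\ell+2}(h^\ell,\cdot,\cdot)\|\le\eta^\ell$. This gives the first bound in \eqref{high} with $j=\ell+1$.

For the second bound, take $\Theta=\sum_{k=1}^K\E\{W(e_k)\otimes W(e_k)\}$. It has order $2J$ and Frobenius norm at most $K$. By Cauchy--Schwarz, $\Theta(h^{2J})\ge\E\langle W(a),h^{\otimes J}\rangle^2$.
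\end{proof}

For the third and fourth cumulants this argument would give only $\delta^{1/3}$ and $\delta^{2/3}$. To reach the sharp rate, we build these two tensors into $\A$ as matrices. The first block below is made of the third-moment matrices used by Eldan (2013).

\begin{proof}[Proof of Proposition \ref{map}]
Let $F(h)$ be $\bar\kappa_4(h,\cdot,\cdot,\cdot)$, viewed as a $K\times K^2$ matrix. Let $\A(h)$ be block diagonal with blocks
\[
\bar\kappa_3(h,\cdot,\cdot),\qquad\begin{pmatrix}0&F(h)\\F(h)^\top&0\end{pmatrix},\qquad\diag(v^\top h:v\in\mathcal D).
\]
Its order is at most $K^{22}$.

We check $\sum_jA_j^2\preceq I$ block by block. It holds for the third block because $\|v\|\le1$. Lemma \ref{stein} gives it for the first block, and also gives $\sum_jF(e_j)F(e_j)^\top\preceq I$. The matrix $\sum_jF(e_j)^\top F(e_j)$ is the square of the self-adjoint operator $Q\mapsto\bar\kappa_4(\cdot,\cdot,Q)$. This operator vanishes on antisymmetric matrices. For symmetric $Q$,
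\[
|\kappa_4(Q,Q)|=\big|\Var(\xi^\top Q\xi)-2\|Q\|_F^2\big|\le4\rho^2\|Q\|_F^2 .
\]
Its norm is therefore at most $4\rho^2/(6\rho^3)\le1$, as required.

If $\|a\|,\|h\|\le1$ and $\|\A(h)\|\le\delta$, we now have \eqref{high} and
\begin{equation}\label{low}
|\bar\kappa_3(a,h^2)|\le\delta,\qquad|\bar\kappa_4(a,h^3)|\le\delta .
\end{equation}
For independent factors, these bounds already follow from $\|h\|_\infty\le\delta$. Indeed, each $\bar\kappa_j$ is then diagonal with entries in $[-1,1]$. Applying the construction of Lemma \ref{stein} in each coordinate gives $W(a)=\sum_ka_ku_k(\xi_k)e_k^{\otimes J}$, with centered $u_k(\xi_k)$ of variance at most one. The rest of the proof uses only \eqref{high} and \eqref{low}.

Put $\Gamma=HH^\top$, $\chi_H(t)=\chi(H^\top t)$, $\tau=1+\|t\|$ and
\[
\Delta(t)=\nabla\chi_H(t)+\Gamma t\,\chi_H(t).
\]
Apply \eqref{expansion} with $a=H^\top e_k$ and $h=H^\top t$. It shows that $\Delta_k(t)$ is $i$ times the right side of \eqref{expansion} with the term $ia^\top h$ deleted.

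A homogeneous polynomial of degree $j$ with values in a normed space, bounded by $b$ on the unit ball, has derivative at most $je^jb\|t\|^{j-1}$ by the polarization formula. We apply this to the cumulant terms and to the $L^2$-valued polynomial $\langle W(a),(H^\top t)^{\otimes J}\rangle$. Using Cauchy--Schwarz for the last term and $je^j\le6^j$, we obtain
\[
\|\Delta(t)\|+\|\nabla\Delta(t)\|\le C\delta\tau^3+C\sum_{j=4}^J\eta^{j-1}(6\rho\tau)^j .
\]
If $12\rho\tau\eta\le1$, the sum is geometric and the right side is at most $C\delta\tau^4$. Otherwise, the definition of $\Delta$ bounds the left side by $C\tau\le C\tau(12\rho\tau\eta)^3$. So the bound $C\delta\tau^4$ holds for all $t$.

Finally, $\nabla R_H=-\Gamma tR_H+\Delta$ and $R_H(0)=0$, whence
\[
R_H(t)=\int_0^1\exp\{-(1-s^2)t^\top\Gamma t/2\}\,t^\top\Delta(st)\,ds .
\]
Thus $|R_H|\le C\delta\tau^5$. The differential equation then gives $\|\nabla R_H\|\le C\delta\tau^6$ and $\|\nabla^2R_H\|\le C\delta\tau^7$.
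\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Write $H=B-\widehat B$. We always have $\|H\|\le2L\sqrt r$, so $[R_H]\le C$. We may therefore assume that $42\rho\delta_n\le1/8$.

Theorem 3.1 of Minsker (2018) states the following. Let $Y_1,\dots,Y_{n_1}$ be independent copies of a symmetric $D\times D$ matrix $Y$ with $\|\E Y^2\|\le\sigma^2$. For $s>0$ and $\theta=\sqrt{s/n_1}/\sigma$,
\[
\mathbb P\Big\{\Big\|\frac1{n_1\theta}\sum_i\psi(\theta Y_i)-\E Y\Big\|\ge\sigma\sqrt{s/n_1}\Big\}\le2De^{-s/2}.
\]
Take $Y=(e_k^\top z)\A(f)$, whose mean is $\A(b_k)$. For a unit vector $v$ we can write $\A(f)v=Qf$, with $\|Q\|_F^2=\sum_j\|A_jv\|^2\le1$. By Cauchy--Schwarz and \eqref{moments},
\[
v^\top\E Y^2v\le\{1+(20\rho^2)^{1/4}L\}^2(20\rho^2)^{1/2}\le(6\rho L)^2 .
\]
With $s=49\log K$, we get $\|\widehat T_k-\A(b_k)\|\le42\rho L\delta_n$, except with probability $K^{-2}$. Since $b_k$ is feasible in Step 1, it follows that $\|\A(b_k-\hat b_k)\|\le84\rho L\delta_n$. If this holds for all $k$, Proposition \ref{map} applies to $H/(2L\sqrt r)$ with $\delta=42\rho\delta_n$. Rescaling $t$ finishes the proof.
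\end{proof}

We shall use the Hilbert space form of distance covariance. Let $\Psi(x)$ be the function $t_x\mapsto e^{it_x^\top x}-1$ in $L^2(c_p^{-1}\|t_x\|^{-1-p}dt_x)$. Then $\|\Psi(x)-\Psi(x')\|^2=2\|x-x'\|$ by Lemma 1 of Sz\'ekely et al.\ (2007). Put $X=\Psi(w_x)-\E\Psi(w_x)$, and define $Y$ from $w_y$ in the same way. By definition,
\begin{equation}\label{hilbert}
\V(w)=\|\E X\otimes Y\|,\qquad\V_m=\Big\|\frac1m\sum_iX_i\otimes Y_i-\bar X\otimes\bar Y\Big\| .
\end{equation}
A variance calculation and Cauchy--Schwarz give
\begin{equation}\label{basic}
\E|\V_m-\V(w)|\le C'm^{-1/2},\qquad|\V(w)-\V(w')|\le C'(\E\|w-w'\|)^{1/2},
\end{equation}
where $C'$ depends only on a bound for the second moments of $w$ and $w'$.

\begin{proof}[Proof of Theorem \ref{risk}]
Condition on the first part of the sample. A new residual $\eps+Hf$ has bounded fourth moment and covariance $\Sigma_H=\Sigma+HH^\top$. Hence $\E\|\widehat\Sigma-\Sigma_H\|^2\le C/n_1$. Put $\gamma=\delta_n+\|\widehat\Sigma-\Sigma_H\|$. Let $\mathcal E$ be the event that the conclusion of Theorem \ref{gauss} holds and $\|\widehat\Sigma-\Sigma_H\|\le1$. Its complement has probability at most $C/n$.

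Now condition on the second part too, and let $w$ have the conditional law of the $w_i$. Put
\[
\Lambda=\lambda I-\widehat\Sigma-HH^\top,\qquad\Lambda_0=\lambda I-\Sigma-2HH^\top .
\]
Since $\|\Sigma\|\le2$ and $\|HH^\top\|\le4rL^2$, both matrices lie between $I$ and $\lambda I$ on $\mathcal E$. The noise in Step 3 can therefore be written as $Hg$ plus an independent $\N(0,\Lambda)$ vector. As $Hf+Hg=\sqrt2H\xi$,
\begin{align*}
\varphi_w(t)&=\varphi_\eps(t)\{e^{-\|H^\top t\|^2}+R_H(\sqrt2t)\}e^{-t^\top\Lambda t/2},\\
\varphi_{\eps^\#}(t)&=\varphi_\eps(t)\,e^{-\|H^\top t\|^2}e^{-t^\top\Lambda_0t/2}.
\end{align*}
We have $[\varphi_\eps]\le C$ and $\|\Lambda-\Lambda_0\|\le\gamma$, and the Gaussian factor absorbs the polynomial in Theorem \ref{gauss}. Thus, on $\mathcal E$,
\begin{equation}\label{close}
\sup_t\,[\varphi_w-\varphi_{\eps^\#}](t)\le C\gamma .
\end{equation}

Let $D(t)$ be the difference between $\varphi_w(t)-\varphi_w(t_x,0)\varphi_w(0,t_y)$ and the same expression for $\eps^\#$. By \eqref{close}, $[D]\le C\gamma$. Since $D$ vanishes when $t_x=0$ or $t_y=0$,
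\[
|D(t)|\le C\gamma\min(1,\|t_x\|)\min(1,\|t_y\|).
\]
The right side is square-integrable for the weight in the definition of $\V$. Therefore
\begin{equation}\label{bias}
|\V(w)-\U(P)|\le C\gamma\quad\text{on }\mathcal E .
\end{equation}
The conditional fourth moment of $w$ is bounded whether or not $\mathcal E$ occurs. In particular $\V(w)\le C$. Taking expectations and using \eqref{basic} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
Take any sequence $(B_n,P_n)$ of null parameters. By the moment bound, we may pass to a subsequence along which $P_n$ converges weakly, together with its covariance, to a null law $P$. We have $\sqrt m\gamma\to0$ in probability. Along a further subsequence, we may condition on the first two parts and assume that $\mathcal E$ holds and $\sqrt m\gamma\to0$.

By \eqref{close}, $w$ converges in law to the vector $\eps^\#$ associated with $P$. Fourth moments are bounded, so there are couplings with $\E\|w-\eps^\#\|^2\to0$. Let $X^\#,Y^\#$ be the analogues of $X,Y$ for $\eps^\#$. The identity for $\Psi$ and Cauchy--Schwarz give $\E\|X\otimes Y-X^\#\otimes Y^\#\|^2\to0$. Also $\E X^\#\otimes Y^\#=0$. For independent copies of the coupling, \eqref{bias} therefore gives
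\[
m\,\E\Big\|\frac1m\sum_i(X_i\otimes Y_i-X_i^\#\otimes Y_i^\#)\Big\|^2\le m\V^2(w)+o(1)\to0 .
\]
The product of means in \eqref{hilbert} is $O_P(1/m)$ for both samples. So the values of $\sqrt m\,\V_m$ for the two samples differ by $o_P(1)$. Their values of $S_2$ have the same positive limit. By Lemma \ref{srb}, $T$ converges in law to a variable $Q$ as in that lemma. The law of $Q$ is continuous, and the bound on the size follows.

The claim about power follows from Theorem \ref{risk}, because $\sqrt m\,\delta_n\to0$ and $S_2=O_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take $m=n_1$ and reject when $\widehat\U>\delta_n^{1/2}$. The claim follows from Theorem \ref{risk} and Lemma \ref{type}.

(ii) We add a moment estimator of the kind used by Dicker (2014):
\[
\widehat\Sigma_{xy}=\frac1n\sum_ix_iy_i^\top-\frac1{n(n-1)}\sum_{i\ne j}x_iy_j^\top(f_i^\top f_j).
\]
It is unbiased for $\Sigma_{xy}$. To bound the variance of one entry, we may treat $x$ and $y$ as scalars. By \eqref{moments}, $\E(x^2ff^\top)$ and $\E(y^2ff^\top)$ have bounded operator norms. Hence the first-order projections of the kernel $x_1y_2f_1^\top f_2$ have bounded variance. The kernel itself has second moment $\Tr\{\E(x^2ff^\top)\E(y^2ff^\top)\}\le CK$. Since $K\ge n$, it follows that $\E\|\widehat\Sigma_{xy}-\Sigma_{xy}\|^2\le CK/n^2$.

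Reject when the test in (i) rejects or when $\|\widehat\Sigma_{xy}\|>(K/n^2)^{1/4}$. The size tends to zero. By Lemma \ref{type}, a law with dependent blocks has $\U(P)>0$ or $\Sigma_{xy}\ne0$, so the power tends to one.

(iii) Let $P_0$ be the product of the two marginals of $P$. Let $\Gamma_+$ and $\Gamma_-$ be the positive and negative parts of
\[
\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\top&0\end{pmatrix}.
\]
Both have norm at most one, and \eqref{gtype} says that
\begin{equation}\label{conv}
P*\N(0,\Gamma_-)=P_0*\N(0,\Gamma_+).
\end{equation}
Let $Z$ be an $r\times K$ standard Gaussian matrix, and put $B_\pm=\Gamma_\pm^{1/2}Z/\sqrt K$. Then $\|B_\pm\|\le L$ with probability tending to one. We compare the null mixture $(B_+,P_0)$ with the alternative mixture $(B_-,P)$.

Given $F=(f_1,\dots,f_n)$, the rows of $ZF/\sqrt K$ are independent $\N(0,G)$ vectors, where $G=F^\top F/K$. By \eqref{moments},
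\[
\E\|G-I_n\|_F^2\le(n^2+16\rho^2n)/K\to0 .
\]
By Pinsker's inequality, the total variation distance between $\N(0,G)$ and $\N(0,I_n)$ is at most a constant times $\|G-I_n\|_F$. Each mixture is therefore within $o(1)$ of the model in which $z_1,\dots,z_n$ are drawn from \eqref{conv}, independently of each other and of $F$. So the distance between the mixtures tends to zero, and $P$ is undetectable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For $I\subset\{1,\dots,K\}$ of size $s$, let $V=s^{-1/2}\sum_{j\in I}e_j^\top f$. With independent standard normal $Z_1,Z_2$, set
\begin{equation}\label{planted}
x=(V/8+Z_1/2)e_1,\qquad y=(V/8+Z_2/2)e_1 .
\end{equation}
This is a null model. Let $P^{(s)}$ be the law of $(x,y)$ in it. The alternative is $B=0$ with error law $P^{(s)}$. Both models satisfy Condition \ref{c2}, because $\E V^4\le13/4$.

We first bound $\U(P^{(s)})$ from below. Let $a$ and $b$ be the first coordinates of $t_x$ and $t_y$. Each factor has third cumulant $3/2$. Hence, for small $a$ and $b$,
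\[
\varphi_{\eps^\#}(t)=\exp\{\Xi(a+b)-\lambda\|t\|^2/2\},\qquad\Xi(v)=-\frac{iv^3}{2048\sqrt s}+O(v^4/s),
\]
uniformly in $s\ge1$. If $c_0$ is small and $a,b\in[c_0,2c_0]$, then $|e^{\Xi(a+b)}-e^{\Xi(a)+\Xi(b)}|$ is at least a constant times $s^{-1/2}$. Integrating over this range, with the other coordinates of $t$ in $[-1,1]$, gives $\U(P^{(s)})\ge cs^{-1/2}$.

Next choose $I$ uniformly at random and use the second moment method, as in Ingster, Tsybakov and Verzelen (2010). Let $u\in\R^2$ be twice the pair of first coordinates of $x$ and $y$, and let $\phi_2$ be the standard bivariate normal density. For one observation, the likelihood ratio of \eqref{planted} to the alternative is
\[
\mathcal L_I=\phi_2\{u-(V,V)/4\}/\bar\phi(u),\qquad\bar\phi(u)=\E\phi_2\{u-(V,V)/4\}.
\]
Jensen's inequality gives $\bar\phi\ge e^{-1/16}\phi_2$. By Hoeffding's lemma, $V$ is sub-Gaussian with variance proxy $25/16$. Hence, under the alternative,
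\[
\E\mathcal L_I^2\le e^{1/16}\E e^{V^2/8}\le e^{1/16}(1-25/64)^{-1/2}\le2 .
\]

Given $u$, the ratio $\mathcal L_I$ is a symmetric function of $s$ independent factors and has mean one. Let $k=|I\cap I'|$. The Hoeffding decomposition and the inequality $\binom kj\le\frac ks\binom sj$ for $j\ge1$ give
\[
\operatorname{Cov}(\mathcal L_I,\mathcal L_{I'}\mid u)\le(k/s)\Var(\mathcal L_I\mid u),
\]
as in Dembo, Kagan and Shepp (2001). Thus $\E\mathcal L_I\mathcal L_{I'}\le1+k/s$.

For independent uniform $I$ and $I'$, the overlap $k$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $(s,s/K)$. The $\chi^2$ divergence of the null mixture from the alternative is therefore at most
\[
\E e^{nk/s}-1\le\exp(s^2e^{n/s}/K)-1 .
\]
Put $\beta=\nu/(4+2\nu)$, so that $n^2/K\le K^{-2\beta}$. For any $s$ with $n/(\beta\log K)\le s\le n$, the last bound is at most $\exp(K^{-\beta})-1\to0$. The choice $s=\lceil n/(\beta\log K)\rceil$ proves the first claim. If $\liminf(\log K)/n>0$, a fixed $s$ is admissible for all large $n$, which proves the second.
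\end{proof}

\begin{proof}[Proof of Corollary \ref{graphcor}]
The bound on $\|\A(b_k-\hat b_k)\|$ in the proof of Theorem \ref{gauss} holds for all $d$ rows, except with probability $d/K^2\le1/K$. Condition on this event. Each group has size of order $\delta_n^{-2}$. By the proof of Theorem \ref{risk}, each of the $M$ independent estimates for a pair has error at most $C\delta_n$ with probability at least $3/4$. By Hoeffding's inequality, their median fails with probability at most $e^{-M/8}\le K^{-3}$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{addcor}]
Here $f_j$ again denotes the $j$th factor. Fix a small $\eta>0$. The centered $1$-Lipschitz functions form a compact subset of $L^2(\N(0,1))$. So there are finitely many centered, orthonormal Lipschitz functions $\phi_l$ whose span is within $\eta$ of all of them.

By the Schur product theorem, every entrywise power of the correlation matrix of $f$ has eigenvalues in $[1/L,L]$. The Hermite expansion therefore gives, for centered functions $u_j$,
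\[
L^{-1}\sum_j\E u_j(f_j)^2\le\E\Big\{\sum_ju_j(f_j)\Big\}^2\le L\sum_j\E u_j(f_j)^2 .
\]
It follows that the whitened vector $\tilde f$ of features $\phi_l(f_j)$ is a Lipschitz image of a standard Gaussian vector, with a constant depending only on $(\eta,L)$. Thus $\tilde f$ satisfies Condition \ref{c1}. It also follows that
\[
z=\widetilde B\tilde f+\Delta+\eps,\qquad\widetilde B=\E z\tilde f^\top,\qquad\|\widetilde B\|\le L,\qquad\E\|\Delta\|^2\le rL^2\eta^2,
\]
where $\Delta$ is a centered function of $f$ that is uncorrelated with $\tilde f$.

Each coordinate of $\sum_jg_j(f_j)$ is an $L$-Lipschitz function of a standard Gaussian vector, so its fourth moment is at most $5L^4$. Hence the proof of Theorem \ref{gauss} applies to $H=\widetilde B-\widehat B$.

Let $w'$ be obtained from $w$ by deleting $\Delta$ and adding an independent $\N(0,\E\Delta\Delta^\top)$ vector. Then \eqref{bias} applies to $w'$, with $\widehat\Sigma-\E\Delta\Delta^\top$ in place of $\widehat\Sigma$. By \eqref{basic}, the limit superior of the worst-case value of $\E|\widehat\U-\U(P)|$ is at most $C'\sqrt\eta$, where $C'$ does not depend on $\eta$. Letting $\eta$ tend to zero slowly gives uniform consistency. The test rejects when $\widehat\U$ exceeds the square root of this worst-case risk.
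\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
(i) The map $\A(h)=\diag(h)$ does not depend on $\mu$, and no other part of the procedures uses $\mu$.

(ii) Among the laws satisfying Condition \ref{c1}, choose $\hat\mu$ to minimize, to within $N^{-1/2}$, the largest discrepancy over half-spaces from the empirical law of the extra sample. Half-spaces have VC dimension $K+1$. So $\hat\mu$ and $\mu$ differ on half-spaces by $O_P(\sqrt{K/N})=o_P(1)$.

Build $\A$ from $\hat\mu$. The deviation bound in the proof of Theorem \ref{gauss} still holds, since it uses only the order of the matrices, $\sum_jA_j^2\preceq I$ and \eqref{moments}. Let $w'$ be defined like $w$, with $f$ replaced by $f'\sim\hat\mu$. Both laws have identity covariance, so \eqref{bias} holds for $w'$.

The $r$-dimensional vectors $Hf$ and $Hf'$ have bounded second moments and differ on half-spaces by $o_P(1)$. By tightness and the Cram\'er--Wold theorem, their $1$-Wasserstein distance is $o_P(1)$. Now \eqref{basic} shows that $\widehat\U$ is uniformly consistent. This suffices for parts (i) and (ii) of Theorem \ref{main}, with a threshold that tends to zero slowly. Part (iii) is unaffected by the extra sample.

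(iii) Take the alternative $(0,P^{(1)})$ from the proof of Theorem \ref{lower}, with $f\sim\N(0,I_K)$. For the null, let $v$ be uniform on the unit sphere, let $V$ have the two-point law of Theorem \ref{lower}, and put $f=Vv+(I-vv^\top)g$. Generate $(x,y)$ from $V=v^\top f$ by \eqref{planted}. For each $v$ the factor law is a rotated product law, and it satisfies Condition \ref{c1} with an absolute constant.

The responses and the values $V_1,\dots,V_n$ behind them have the same joint law in both models. Given these, the law of $F=(f_1,\dots,f_n)$ is invariant under rotations of $\R^K$ in both models. It is therefore enough to compare the laws of $F^\top F$.

In both cases $F^\top F$ is distributed as $G+aa^\top$, where $G$ is a standard $n\times n$ Wishart matrix with $K-1$ degrees of freedom, independent of $a$. The vector $a$ is $(V_1,\dots,V_n)$ under the null and standard Gaussian under the alternative, so $\|a\|^2=O_P(n)$.

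To compare $G+aa^\top$ with $G$, rotate $a$ onto the first axis. Given the other entries, $G_{11}$ is a constant plus a $\chi^2_{K-n}$ variable. A shift of $o(\sqrt K)$ changes that law by $o(1)$ in total variation. Since $n=o(\sqrt K)$, the two models are at distance $o(1)$. Finally, $\U(P^{(1)})>0$, so $P^{(1)}$ is not of Gaussian type.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli} 24, 333--353.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2020). Poincar\'e inequalities and normal approximation for weighted sums. arXiv:2011.09237.

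Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Statist. Soc. B} 80, 551--577.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.

Fan, J., Feng, Y. and Xia, L. (2020). A projection-based conditional dependence measure with applications to high-dimensional undirected graphical models. \emph{J. Econometrics} 218, 119--139. arXiv:1501.01617.

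Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Math.} 256, 241--258.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4, 1476--1526.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Klartag, B. (2007). A central limit theorem for convex sets. \emph{Invent. Math.} 168, 91--131.

Lin, Y., Zhou, Z., Shi, S. and Sun, X. (2026). Projection-based partial correlation inference beyond sparsity. arXiv:2611.13657.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2871--2903.

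Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 397--399.

Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electron. J. Statist.} 12, 3312--3364.

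}
\end{document}
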